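# The Price of Adapting to an Unknown Envelope on a Countable Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-loss prediction on an infinite alphabet is commonly studied for envelope classes, in which the symbol probabilities are bounded by a non-increasing function. A line of work has asked how much is lost when this function is unknown. For heavy tails, the best published guarantee exceeds the minimax redundancy by a factor $\ln\ln n$, and it comes without a lower bound. We determine the additive price of adaptivity, up to absolute constant factors and an $O(\ln n)$ term, for every envelope that decays at least like a summable power law. The price is the same for expected redundancy and for worst-case regret, and a single parameter-free strategy attains it. For envelopes below $j^{-s}$ it has a phase transition: it is of order $n^{1/(3s)}$ for $1<s<2$, of order $n^{1/6}\ln n$ for $s=2$, and of order $n^{1/(2s+2)}$ for $s>2$. Our method extends the aggregation scheme of Mayo, Hadiji and van Erven (2022) from one unknown radius to an infinite monotone sequence of radii.

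## 1 Introduction

Minimax predictors are tuned to a bound on the comparator, and this bound is rarely known in advance. We study the cost of not knowing it for log-loss prediction, or equivalently lossless coding, of $n$ symbols from $\mathbb N=\{1,2,\dots\}$. Here some bound is indispensable, because no strategy competes with all memoryless sources (Kieffer, 1978). Boucheron, Garivier and Gassiat (2009) therefore studied the sources $P$ that satisfy $P(j)\le f(j)$ for a summable *envelope* $f$. For known $f$, the minimax rates are well understood (Acharya et al., 2014; Ben-Hamou, Boucheron and Gassiat, 2016).

The case of unknown $f$ is an instance of twice-universal coding (Ryabko, 1984; Feder and Merhav, 1996), but the classes are neither countable in number nor nested. Bontemps (2011) and Bontemps, Boucheron and Gassiat (2014) match the minimax redundancy to first order for exponential and log-concave envelopes. For heavy tails, Boucheron, Gassiat and Ohannessian (2015) lose a factor $\ln n$. Ben-Hamou et al. (2016) reduce this factor to $\ln\ln n$ for all regularly varying envelopes with index in $[0,1)$. These are all upper bounds for particular codes, and we know of no published lower bound on the overhead. This leaves the following question open:

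> *By how much must a strategy that does not know the envelope exceed the minimax value of the envelope class?*

We answer it with an explicit functional $\Psi_n$, defined in (1). One strategy has overhead at most of order $\Psi_n(f)$ for all $f$ simultaneously. Conversely, every strategy has overhead at least of order $\Psi_n(F)$ on some envelope close to any given $F$. Both statements hold up to $O(\ln n)$, and neither needs regular variation. Table 1 lists some consequences.

| Envelope $F(j)$, up to constants | Non-adaptive rate $R_n$ | Previous overhead | Price of adaptivity (Cor. 7) |
|---|---|---|---|
| $j^{-s}$, $1<s<2$ | $n^{1/s}$ | $O(R_n\ln\ln n)$ | $\Theta(n^{1/(3s)})$ |
| $j^{-2}$ | $n^{1/2}$ | $O(R_n\ln\ln n)$ | $\Theta(n^{1/6}\ln n)$ |
| $j^{-s}$, $s>2$ | $n^{1/s}$ | $O(R_n\ln\ln n)$ | $\Theta(n^{1/(2s+2)})$ |
| $e^{-j^\gamma}$, $0<\gamma<1$ | $(\ln n)^{1+1/\gamma}$ | $O(R_n\ln\ln n)$ | $\Theta((\ln n)^{(1+1/\gamma)/2})$ |
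| $e^{-j}$ | $\ln^2 n$ | $o(R_n)$ | $O(\ln n)$ |

*Table 1: The price of adapting to an unknown envelope $f\le F$. The previous bounds concern redundancy and are due to Ben-Hamou et al. (2016) and, in the last row, Bontemps (2011). Ours hold for both redundancy and regret.*

**Approach.** Mayo, Hadiji and van Erven (2022) adapt to the norm of a comparator by running a strategy for each radius in an exponential grid and aggregating them by mixability. The overhead is the description length of the grid point plus the loss from rounding up. For the normal location family it is doubly logarithmic.

An envelope class behaves like a product of Poisson families with radii $nf(1)\ge nf(2)\ge\cdots$, so we aggregate over monotone sequences of radii. For a block of $m$ symbols with comparable radii this costs about $\sqrt m$, which turns out to be optimal when the radii exceed $m$. For smaller radii, rounding is wasteful. There we show that the minimax codes trace out a curve of finite Hellinger length $\ell$ as the radius varies, and that monotone sequences along any such curve can be aggregated at cost $(m\ell^2)^{1/3}$. The competition between these two costs causes the phase transition.

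**Outline.** Section 2 treats Poisson counts with bounded means, and Section 3 transfers the results to envelope classes. The longer proofs are in the appendices.

**Setting and Preliminaries.** A *strategy* $Q$ is a probability distribution on infinite sequences over $\mathbb N$. It predicts with its conditional distributions and has cumulative log loss $-\ln Q(x^n)$. An *envelope* is a non-increasing $f:\mathbb N\to(0,1]$ with $1<\sum_jf(j)<\infty$. The redundancy and the regret of $Q$ are
$$\bar R_n(Q,f)=\sup_{P\le f}\ \mathbb E_{P^n}\ln\frac{P^n(X^n)}{Q(X^n)},\qquad R^*_n(Q,f)=\sup_{P\le f}\ \sup_{x^n}\ \ln\frac{P^n(x^n)}{Q(x^n)}.$$
Their infima over $Q$ are $\bar R_n(f)$ and $R^*_n(f)$. *A statement written without bar or star holds for both criteria.*

For $s>1$ and $B\ge1$, let $\mathcal E(s,B)$ be the set of envelopes with $f(j)\le Bj^{-s}$ for all $j$ and $\sum_{j\le B}f(j)\ge1$. Every envelope with $f(j)=O(j^{-s})$ lies in such a set. This includes all regularly varying envelopes with index in $[0,1)$. The *price of adaptivity* below $F\in\mathcal E(s,B)$ is
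$$\Pi_n(F)=\inf_Q\ \sup_{f\in\mathcal E(s,B),\,f\le F}\ \{R_n(Q,f)-R_n(f)\}.$$
We will express it in terms of $v(A)=\min\{A,\sqrt A\}$ and
$$\rho(m,A)=\begin{cases}(m\,v(A))^{1/3}&\text{if }A\le m,\\ \sqrt{m\,(1+\ln(A/m))}&\text{if }A\ge m,\end{cases}\qquad\quad \Psi_n(f)=\sum_{b\ge0}\rho\big(2^b,\,nf(2^b)\big).\tag{1}$$

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,c'$ denote positive absolute constants. Constants in $O(\cdot)$ depend at most on $(s,B)$. We assume $n\ge9$ throughout. The Hellinger distance is $h(p,q)=\|\sqrt p-\sqrt q\|_2$. It satisfies $h^2\le\mathrm{KL}$ and $h(p,q)\ge|\sqrt{p(E)}-\sqrt{q(E)}|$ for every event $E$.

## 2 Poisson Counts with Bounded Means

Let $\mathrm{po}_\lambda$ be the Poisson distribution with mean $\lambda$, and consider the family $\{\mathrm{po}_\lambda:\lambda\le a\}$ of radius $a$. For regret, the minimax code is the normalised maximum likelihood distribution (Shtarkov, 1987):
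$$q_a^*=\frac{M_a}{S(a)},\qquad M_a(k)=\mathrm{po}_{\min\{k,a\}}(k),\qquad S(a)=\sum_kM_a(k),\qquad C^*(a)=\ln S(a).$$

For redundancy, let $I(\nu,a)$ be the mutual information between $U\sim\nu$ on $[0,1]$ and $N\sim\mathrm{po}_{aU}$. By the redundancy–capacity theorem (Kemperman, 1974), $\bar C(a)=\max_\nu I(\nu,a)$ is the minimax redundancy. We fix a maximiser $\nu_a$ and let $\bar q_a$ be the resulting law of $N$, which is the minimax code. For both criteria,
$$\mathrm{KL}(\mathrm{po}_\lambda\|q_a)\le C(a)\le C^*(a)\le\ln(1+a)\qquad\text{for all }\lambda\le a,\tag{2}$$
where the last inequality follows from (6) below. We also use the standard identity
$$\mathbb E\,\mathrm{KL}(P_Z\|q)=I(Z;N)+\mathrm{KL}(p\|q),\tag{3}$$
which holds for every $q$ when $N$ has conditional law $P_Z$ given $Z$ and marginal law $p$.

### 2.1 Warm-up: A Single Count

Everything we need to know about the dependence on the radius is contained in the next lemma. It is not immediate for redundancy, because $\bar q_a$ has no known closed form.

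**Lemma 1 (Geometry of the Minimax Codes).** *Let $K=200$. The curve $a\mapsto q_a$ is continuous in Hellinger distance and has the following properties.*

1. *$0\le C(ae^\delta)-C(a)\lesssim\delta$ for all $a,\delta\ge0$.*
2. *Its Hellinger length over $[0,A]$ is $\lesssim\sqrt{v(A)}$.*
3. *For every $A>0$ and integer $k\ge1$, there are $k$ intervals $[\alpha,\alpha']\subseteq[A,KA]$ with disjoint interiors such that $h^2(q_\alpha,q_{\alpha'})\gtrsim\min\{1/k,\ v(A)/k^2\}$.*

Let $w(i)=1/((i+1)(i+2))$ for $i\ge0$. By part 1, the mixture $\sum_iw(i)q_{e^i}$ adapts to an unknown radius $a\ge1$ with overhead $2\ln(3+\ln a)+O(1)$. This is the Poisson counterpart of the normal location result of Mayo et al. (2022, Section 2.1). Paying this overhead separately for each symbol is too expensive, so we have to exploit monotonicity.

### 2.2 Monotone Radii

We use the bracketing bound for monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5) in the following form.

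**Bracketing.** For $0<\varepsilon\le1$, the non-increasing sequences in $[0,\ell]^m$ can be covered by at most $e^{c/\varepsilon}$ boxes $\prod_j[l_j,u_j]\subseteq[0,\ell]^m$ with $\sum_j(u_j-l_j)^2\le m\ell^2\varepsilon^2$. By Cauchy–Schwarz, these also satisfy $\sum_j(u_j-l_j)\le m\ell\varepsilon$.

**Lemma 2 (Aggregation Along a Curve).** *Let $(p_t)_{t\in[0,\ell]}$ be distributions on a countable set with $h(p_t,p_{t'})\le|t-t'|$. Then*
$$\ln\sum_{k_1,\dots,k_m}\ \sup_{\ell\ge\theta_1\ge\dots\ge\theta_m\ge0}\ \prod_{j=1}^mp_{\theta_j}(k_j)\ \lesssim\ (m\ell^2)^{1/3}.$$

The exponent $1/3$ is familiar from online isotonic regression (Kotłowski, Koolen and Malek, 2016). We need it without logarithmic factors and without any smoothness of the curve.

**Lemma 3 (Adaptive, One Block).** *For every $m\ge1$ and $A>0$ there is a distribution $G_{m,A}$ on $m$ counts with the following property. For all $A\ge a_1\ge\dots\ge a_m\ge0$ there are $g_j\in[a_j,A]$ and $\Delta\ge0$ such that*
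$$G_{m,A}\ \ge\ e^{-\Delta}\bigotimes_jq_{g_j}\qquad\text{and}\qquad\Delta+\sum_j\big(C(g_j)-C(a_j)\big)\lesssim\rho(m,A).$$

**Proof.** If $A\le m$, let $G_{m,A}$ be proportional to the pointwise supremum of $\bigotimes_jq_{a_j}$ over all admissible sequences, and take $g_j=a_j$. After parametrising the curve by arc length, Lemmas 1 and 2 give $\Delta\lesssim(mv(A))^{1/3}$.

If $A>m$, let $\ell=\ln(A/m)$ and $\varepsilon=(m(1+\ell))^{-1/2}$, and take the corresponding boxes. For each box and each $t\in\{0,\dots,m\}$, form the following code. It uses $q_{g_j}$ with $g_j=me^{u_j}$ for $j\le t$. For the other $m-t$ counts it uses the normalised supremum over non-increasing radii in $[0,m]$. Let $G_{m,A}$ be the uniform mixture of these codes.

Given $(a_j)$, choose $t=\#\{j:a_j>m\}$ and a box containing $(\max\{\ln(a_j/m),0\})_j$. Set $g_j=a_j$ for $j>t$. Then
$$\Delta\lesssim\ln(m+1)+1/\varepsilon+(m\sqrt m)^{1/3},$$
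and rounding up costs $\lesssim m\ell\varepsilon$ by part 1 of Lemma 1. Each of these terms is $\lesssim\sqrt{m(1+\ell)}$. ∎

## 3 Envelope Classes

### 3.1 Known Envelope

When the sample size is Poisson distributed, the minimax value is essentially $\sum_jC(nf(j))$ (Acharya et al., 2014, Theorem 18; Ben-Hamou et al., 2016, Lemma 10). The passage to fixed $n$ in those papers can lose more than the price we want to measure. We therefore give a version with logarithmic error, which tilts the Poisson sample size in the spirit of Yang and Barron (2017).

Given $(s,B)$, fix $j_0=2^{b_0}-1\ge B$ such that $\sum_{j>j_0}Bj^{-s}\le1/32$. Let $N_j$ be the number of occurrences of $j$ in $x^n$, and call $(N_j)_{j>j_0}$ the *tail histogram*. Define $\mu(a)=\mathbb E_{q_a^*}(N-a)_+\le a$.

For $f\in\mathcal E(s,B)$, we set $\tau=n$ in the case of redundancy. In the case of regret, $\tau$ is any solution of
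$$\tau+\sum_{j>j_0}\mu(\tau f(j))=n.\tag{4}$$
A solution exists by continuity, and every solution lies in $[n/2,n]$. In both cases we put
$$a_j=\tau f(j),\qquad V_n(f)=\sum_{j>j_0}C(a_j)-\ln\mathrm{po}_\tau(n).$$

Any distribution $G$ for the counts $j_0<j\le j_1$ defines a strategy $Q[G]$ as follows. Draw these counts from $G$. Independently, draw the counts $j\le j_0$ from $w$ and the counts $j>j_1$ from $q^*_{\eta_j}$, where $\eta_j=1/(j\ln^2(j+1))$. The total is almost surely finite, because $\sum_j\eta_j<\infty$. Emit the resulting symbols in uniformly random order, and then continue arbitrarily.

**Proposition 4 (Non-adaptive Rate).** *Every $f\in\mathcal E(s,B)$ satisfies $R_n(f)=V_n(f)+O(\ln n)$. More precisely:*

1. *Suppose that $a_j\le\eta_j$ for $j>j_1$, and that $G\ge e^{-\Delta}\bigotimes_{j_0<j\le j_1}q_{g_j}$ with $a_j\le g_j\le2n$. Then*
$$R_n(Q[G],f)\le V_n(f)+\Delta+\sum_{j_0<j\le j_1}\big(C(g_j)-C(a_j)\big)+O(\ln n).$$
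2. *Let $\mathcal D$ be a set of tail histograms with probability at least $3/4$ under $\bigotimes_{j>j_0}q_{a_j}$. Then every strategy $Q$ satisfies*
$$R_n(Q,f)\ge V_n(f)+\tfrac12\ln\frac1{Q(\mathcal D)}-O(\ln n),$$
*where $Q(\mathcal D)$ is the probability that the tail histogram of the first $n$ symbols lies in $\mathcal D$.*

### 3.2 Unknown Envelope

We now apply Lemma 3 to the dyadic blocks $\mathcal I_b=\{j:2^b\le j<2^{b+1}\}$ and aggregate over an exponential grid for the largest radius in each block.

**Theorem 5 (Adaptive, Parameter-Free).** *There is a single strategy $Q$ such that, for both criteria, all $s>1$, $B\ge1$, $f\in\mathcal E(s,B)$ and all $n$,*
$$R_n(Q,f)\le R_n(f)+c\,\Psi_n(f)+O(\ln n).$$

**Proof.** An expert is specified by a criterion, integers $b_0<b_1$, and a non-increasing sequence of integers $i_b\in[-b_1,b_1]$ for $b_0\le b<b_1$. It plays $Q[\bigotimes_bG_{2^b,2^{i_b}}]$, where the $b$-th factor codes the counts in $\mathcal I_b$. There are at most $8^{b_1}$ such sequences. Hence there is a prior that gives each expert mass at least $\frac12w(b_0)w(b_1)8^{-b_1}$. Let $Q$ be the Bayesian mixture, whose log loss exceeds that of any expert by at most the logarithm of the inverse prior mass.

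Given $f$ and $n$, take $b_0$ from Section 3.1. Choose $b_1=O(\ln n)$ larger than $b_0$ such that $2^{b_1}\ge n$ and $nBj^{-s}\le\eta_j$ for all $j\ge2^{b_1}$. Let $i_b$ be the least integer that is at least $-b_1$ and satisfies $2^{i_b}\ge nf(2^b)$. Competing with this expert costs $O(\ln n)$. By Lemma 3 and Proposition 4, the expert itself exceeds $R_n(f)$ by at most
$$c\sum_{b_0\le b<b_1}\rho(2^b,2^{i_b})+O(\ln n).$$
Finally, $\rho(2^b,2^{i_b})\lesssim1+\rho(2^b,nf(2^b))$. ∎

To compare with the multiplicative guarantees in the literature, note that $\rho(m,A)\lesssim1+\sqrt{m\ln(1+A)}$ and $\bar C(a)\gtrsim\ln(1+a)$ (Appendix A.2). The blocks beyond $b_1$ contribute $O(1)$ to $\Psi_n$, so Cauchy–Schwarz gives $\Psi_n(f)=O(\sqrt{R_n(f)\ln n}+\ln n)$. Since $f>0$, we also have $R_n(f)/\ln n\to\infty$. The overhead is therefore always of lower order than $R_n(f)$.

### 3.3 Lower Bounds

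The overhead in Theorem 5 cannot be avoided, even by a strategy that knows the horizon and the approximate shape of the envelope.

**Theorem 6 (Lower Bound).** *Let $F\in\mathcal E(s,B)$. For either criterion, every $n$ and every strategy $Q$, there is an $f\in\mathcal E(s,B)$ with $F(4j)/400\le f(j)\le F(j)$ for all $j$ such that*
$$R_n(Q,f)\ge R_n(f)+c'\,\Psi_n(F)-O(\ln n).\tag{5}$$
*For redundancy, the envelope need not depend on $n$: for every sequence of strategies $(Q_n)$ there is one such $f$ for which (5) holds with $Q=Q_n$ for infinitely many $n$.*

**Corollary 7 (Price of Adaptivity).** *Every $F\in\mathcal E(s,B)$ satisfies*
$$c'\,\Psi_n(F)-O(\ln n)\ \le\ \Pi_n(F)\ \le\ c\,\Psi_n(F)+O(\ln n).$$
*In particular, the rates in the last column of Table 1 hold.*

**Proof.** The display follows from Theorems 5 and 6, because $\Psi_n$ is monotone in the envelope. If $F(j)$ is of order $j^{-s}$, we split (1) into three ranges.

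- The blocks with $2^b\le n^{1/(s+1)}$ contribute a total of order $n^{1/(2s+2)}$.
- Each block with $n^{1/(s+1)}<2^b\le n^{1/s}$ contributes order $n^{1/6}\,2^{b(2-s)/6}$. These terms increase geometrically if $s<2$, are constant if $s=2$, and decrease geometrically if $s>2$.
- Each remaining block contributes order $(n2^{b(1-s)})^{1/3}$, for a total of order $n^{1/(3s)}$.

If $F(j)$ is of order $e^{-j^\gamma}$, the sum is dominated by the blocks with $2^b$ of order $(\ln n)^{1/\gamma}$, and it has order $\sqrt{(\ln n)^{1/\gamma}\ln n}$. ∎

For $s<2$, the price is thus paid on symbols whose largest allowed expected count is of constant order. For $s>2$, it is paid on symbols whose largest allowed expected count is comparable to their rank.

## 4 Discussion, Conclusions and Future Work

Adapting to a single radius is nearly free under log loss. We have shown that adapting to an envelope has a price that can be polynomial in $n$, and we have determined its order.

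Several points remain open. Our strategy is not designed to be efficient, whereas the codes of Boucheron et al. (2015) and Ben-Hamou et al. (2016) are. We have not identified the leading constant, which may differ between the two criteria. When $\Psi_n(F)=O(\ln n)$, as for exponential envelopes, we obtain only an upper bound. Finally, our analysis does not cover tails that are heavier than every summable power law.

## Appendix A. Proofs for Section 2

We write $\partial=a\,\frac{\mathrm d}{\mathrm da}$ for the derivative with respect to $\ln a$. Let $d(x,y)=x\ln(x/y)-x+y$, which satisfies
$$\frac{(x-y)^2}{2\max\{x,y\}}\le d(x,y)\le\frac{(x-y)^2}{y},\qquad \mathrm{po}_\lambda(k)=\mathrm{po}_k(k)\,e^{-d(k,\lambda)}.$$

### A.1 Lemma 1, Parts 1 and 2, for Regret

We have $\partial M_a(k)=(k-a)_+M_a(k)$. Summing over $k$ gives
$$aS'(a)=\mathbb E_{\mathrm{po}_a}(N-a)_+=a\,\mathrm{po}_a(\lfloor a\rfloor)=a\max_k\mathrm{po}_a(k).\tag{6}$$
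Hence $S(a)\le1+a$. By Stirling's formula,
$$S'(a)\asymp(1+a)^{-1/2},\qquad S(a)\asymp\sqrt{1+a},\qquad S(a)=\sqrt{2a/\pi}+O(1).$$
Part 1 follows from $\partial C^*=aS'/S\lesssim1$. Moreover,
$$4\big\|\partial\sqrt{q_a^*}\big\|_2^2=\mathrm{Var}_{q^*_a}\big((N-a)_+\big)\le a/S(a)\lesssim v(a).\tag{7}$$
Integrating the square root against $\mathrm da/a$ gives continuity and part 2.

### A.2 Lemma 1, Parts 1 and 2, for Redundancy

For $N\sim\mathrm{po}_\lambda$, let $\chi(\lambda)=\mathbb E\,d(N,\lambda)\in[0,1]$. For $u\ge-1$, the quantity $(1+u)\ln(1+u)-u-u^2/2+u^3/6$ lies in $[0,u^4/3]$. Taking $u=N/\lambda-1$ when $\lambda\ge1$, and using $\chi\in[0,1]$ otherwise, we obtain the first of the bounds
$$-\frac1{1+\lambda}\le\chi(\lambda)-\frac12\le\frac3{1+\lambda},\qquad\frac1{1+\lambda}\le\mathbb E\frac1{N+1}\le\frac2{1+\lambda}.\tag{8}$$
The second follows from $\mathbb E\frac1{N+1}=(1-e^{-\lambda})/\lambda$. Since $\mathbb E[N\ln N]=\lambda\,\mathbb E\ln(N+1)$, we also have $\mathbb E\,d(\lambda,N+1)=1-\chi(\lambda)$.

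**Step 1: Large radii.** We show that, for $a\ge1$,
$$\bar C(a)=\tfrac12\ln\frac{2a}{\pi e}+O(a^{-1/2}),\qquad h^2(\bar q_a,q_a^*)\lesssim a^{-1/2},\qquad\mathbb E_{\bar q_a}\frac1{N+1}\lesssim a^{-1/2}.\tag{9}$$
The leading term of $\bar C$ is known (Lapidoth and Moser, 2009), but we need the error rate.

For the lower bound on $\bar C$, give $\lambda$ the density $1/(2\sqrt{a\lambda})$ on $[0,a]$. By Stirling's formula, the law of $N$ satisfies
$$p(k)\le\frac{\Gamma(k+1/2)}{2\sqrt a\,k!}=\sqrt{\frac\pi{2a}}\ \mathrm{po}_k(k)\,e^{O(1/(k+1))}.$$
By (8), the mutual information is at least $\frac12\ln\frac{2a}\pi-\frac12-c\,\mathbb E\frac1{1+\lambda}$, and $\mathbb E\frac1{1+\lambda}\lesssim a^{-1/2}$.

For the upper bound, let $c_0=\sup_{a\ge1}1/\mathrm{po}_a(N>a)<\infty$ and define the distribution
$$\tilde q(k)=Z^{-1}M_a(k)\exp\Big(\frac1{k+1}+c_0\mathbf 1\{k>a\}\Big).$$
Its normaliser is $Z=S(a)+O(1)$, because $\sum_k\mathrm{po}_k(k)/(k+1)<\infty$ and $\sum_{k>a}M_a(k)\le1$. For $\lambda\le a$,
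$$\mathrm{KL}(\mathrm{po}_\lambda\|\tilde q)=\ln Z-\chi(\lambda)-\mathbb E\frac1{N+1}+\mathbb E\big[(d(N,a)-c_0)\mathbf 1\{N>a\}\big].$$
By the monotone likelihood ratio property, $\mathbb E[d(N,a)\mid N>a]$ increases with $\lambda$, and at $\lambda=a$ it is at most $c_0\chi(a)\le c_0$. The last term is therefore non-positive, and (8) gives $\mathrm{KL}(\mathrm{po}_\lambda\|\tilde q)\le\ln Z-\frac12$. By (3),
$$\bar C(a)+\mathrm{KL}(\bar q_a\|\tilde q)\le\ln Z-\tfrac12=\tfrac12\ln\frac{2a}{\pi e}+O(a^{-1/2}).$$
This proves the first claim in (9), and also that $\mathrm{KL}(\bar q_a\|\tilde q)\lesssim a^{-1/2}$. Since $\mathrm{KL}(q_a^*\|\tilde q)\le\ln(Z/S(a))\lesssim a^{-1/2}$, the second claim follows by the triangle inequality. The third follows from $\bar q_a\le2q_a^*+2(\sqrt{\bar q_a}-\sqrt{q_a^*})^2$ and $\mathbb E_{q_a^*}\frac1{N+1}\lesssim1/S(a)$.

**Step 2: Rescaling a fixed prior.** Fix a non-degenerate $\nu$ and let $\lambda=aU$ with $U\sim\nu$. Let $p$ be the law of $N$, let $I=I(\nu,a)$, and let
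$$\hat\lambda_k=\mathbb E[\lambda\mid N=k]=(k+1)\,p(k+1)/p(k)\in(0,a].$$
Direct differentiation gives, with $p(-1)=0$,
$$\partial p(k)=(k-\hat\lambda_k)p(k)=\hat\lambda_{k-1}p(k-1)-\hat\lambda_kp(k),\qquad\partial\hat\lambda_k=\hat\lambda_k(1+\hat\lambda_k-\hat\lambda_{k+1}).$$
We differentiate $I=\mathbb E[\lambda\ln\lambda-\lambda]-\sum_kp(k)\ln(k!\,p(k))$ twice and sum by parts. Termwise differentiation is justified by $p(k)\le a^k/k!$. The result is
$$\partial I=\mathbb E\,d(\lambda,\hat\lambda_N),\qquad\partial^2I=\partial I-\kappa,\qquad4\|\partial\sqrt p\|_2^2=J,\tag{10}$$
where
$$\kappa=\mathbb E\big[\hat\lambda_N\,d(\hat\lambda_{N+1},\hat\lambda_N)\big],\qquad J=\mathbb E(N-\hat\lambda_N)^2.$$
The first identity in (10) is due to Guo, Shamai and Verdú (2008).

Every positive function $g$ satisfies $\mathbb E\,d(\lambda,g(N))=\partial I+\mathbb E\,d(\hat\lambda_N,g(N))$. We apply this with $g=a$ and with $g(k)=k+1$. Together with $J\le\mathbb E(N-\lambda)^2$, the upper bound on $d$, and (8), this yields
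$$0<\partial I\le\min\{a,1\},\qquad J\le a,\qquad0\le\kappa\le a^2,\tag{11}$$
$$\mathbb E\,d(\hat\lambda_N,N+1)\le\psi:=\tfrac12-\partial I+\mathbb E\frac1{N+1}.\tag{12}$$

Part 1 of the lemma follows from (11), and $\bar C$ is continuous and strictly increasing. By (2) and (3), $\mathrm{KL}(\bar q_a\|\bar q_b)\le\bar C(b)-\bar C(a)$ for $a<b$, so the curve is continuous. Since $\kappa\ge0$, the function $I$ is concave in $a$. Thus $\bar C(a)\ge a\bar C(1)$ for $a\le1$, and with (9) we get $\bar C(a)\gtrsim\ln(1+a)$ for all $a$.

We next sharpen (11) to
$$J+\kappa\lesssim1+a\psi\qquad\text{for }a\ge1.\tag{13}$$
On the event $N+1\le2a$ we have $(N+1-\hat\lambda_N)^2\le4a\,d(\hat\lambda_N,N+1)$. By (12), therefore,
$$J+1=\mathbb E(N+1-\hat\lambda_N)^2\le4a\psi+\mathbb E\big[(N+1)^2\mathbf 1\{N+1>2a\}\big].$$
The last term is $O(1)$, because $N$ is stochastically dominated by $\mathrm{po}_a$.

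To bound $\kappa$, put $x=\hat\lambda_{k+1}$, $y=\hat\lambda_k$ and $z=k+1$. We have $d(x,y)=d(x,z)+d(z,y)+(x-z)\ln(z/y)$ and $|\ln(z/y)|\le|z-y|/\sqrt{zy}$. Hence
$$y\,d(x,y)\le\tfrac32\Big(\frac yz(x-z)^2+(z-y)^2\Big).$$
Multiply by $p(k)$, use $p(k)\,y/z=p(k+1)$, and sum over $k$. This gives $\kappa\le\frac32(2J+1)$, which proves (13).

**Step 3: The length of the curve.** It suffices to show that the length over $[A,eA]$ is $\lesssim\sqrt{v(A)}$, because these bounds sum geometrically. Let $\delta=1/r$ for an integer $r$, and set $a_i=Ae^{i\delta}$ and $C_i=\bar C(a_i)$. For $1\le i\le r$, let $I_i=I(\nu_{a_i},\cdot)$, and let $W_i$ be the supremum of $J+\kappa$ over $a\in[a_{i-1},a_{i+1}]$ for the prior $\nu_{a_i}$. Below, $o(1)$ refers to $r\to\infty$ with $A$ fixed. We claim that
$$\delta\sum_{i=1}^rW_i\lesssim v(A)+o(1).\tag{14}$$

For $A\le1$ this follows from (11), so let $A>1$. By (10) and (11), both $\partial I$ and $\mathbb E\frac1{N+1}$ are Lipschitz in $\ln a$ on $[A,e^2A]$, uniformly in the prior. Moreover, $I_i(a_i)-I_i(a_{i-1})\ge C_i-C_{i-1}$. By the mean value theorem and (9), the prior $\nu_{a_i}$ therefore satisfies
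$$\psi\le\tfrac12-\frac{C_i-C_{i-1}}\delta+cA^{-1/2}+o(1)\qquad\text{on }[a_{i-1},a_{i+1}].$$
The average of the right-hand side over $i$ telescopes. It is $\lesssim A^{-1/2}+o(1)$, since $C_r-C_0=\frac12+O(A^{-1/2})$ by (9). Now (13) gives (14).

Let $p_i$ be the law of $N$ for the prior $\nu_{a_i}$ at radius $a_{i-1}$. By (10), $h(p_i,\bar q_{a_i})\le\delta\sqrt{W_i}$. By (2) and (3),
$$h^2(p_i,\bar q_{a_{i-1}})\le C_{i-1}-I_i(a_{i-1})\le C_{i-1}-2C_i+C_{i+1}+\delta^2W_i.$$
The second inequality uses $\partial^2I_i\ge-W_i$, $I_i(a_i)=C_i$ and $I_i(a_{i+1})\le C_{i+1}$. The second differences of $(C_i)$ sum to at most $C_{r+1}-C_r$, which is $\lesssim\delta\,v(A)$ by (11). Cauchy–Schwarz and (14) now give
$$\sum_{i=1}^rh(\bar q_{a_{i-1}},\bar q_{a_i})\le\Big(r\sum_ih^2(p_i,\bar q_{a_{i-1}})\Big)^{1/2}+\Big(\delta\sum_iW_i\Big)^{1/2}\lesssim\sqrt{v(A)}+o(1).$$
The length of a continuous curve is the limit of these sums as the mesh tends to zero. This proves part 2.

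### A.3 Lemma 1, Part 3

We start with a subdivision argument. Suppose $h(q_a,q_b)\ge\zeta$ with $a<b$, and let $l\ge1$ be an integer. Consider the first points $t\ge a$ at which $h(q_a,q_t)$ reaches $0,\zeta/l,2\zeta/l,\dots,\zeta$. By the triangle inequality, they delimit $l$ intervals whose endpoints are at distance at least $\zeta/l$.

**Large $A$.** Let $1\le A\le a<b\le2A$. Then
$$q_a^*(N>a)\le1/S(a)\lesssim A^{-1/2},\qquad q_b^*(N>a)\ge1-S(a)/S(b)\gtrsim(b-a)/A.$$
Together with (9), this gives $h(q_a,q_b)\ge c\sqrt{(b-a)/A}-c'A^{-1/4}$ for both criteria. Hence there is an absolute constant $c_1\ge1$ such that $h^2(q_a,q_b)\gtrsim(b-a)/A$ whenever $b-a\ge c_1\sqrt A$.

Let $A\ge c_1^2$ and $k_0=\lfloor\sqrt A/c_1\rfloor$. If $k\le k_0$, split $[A,2A]$ into $k$ equal intervals, each of which has $h^2\gtrsim1/k$. If $k>k_0$, split it into $k_0$ equal intervals and subdivide each with $l=\lceil k/k_0\rceil$. This gives $h^2\gtrsim k_0/k^2\asymp v(A)/k^2$.

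**Small $A$.** For $A<c_1^2$ it suffices, by subdivision, to show that $h^2(q_A,q_{KA})\gtrsim A$. We always have $q_A(N\ge1)\le A$. For $b\le1$, let $x=\mathrm{po}_b(N\ge1)\ge b/2$ and $y=q_b(N\ge1)$. By (2) and data processing, $d(x,y)\le b$, so $y\ge xe^{-3}\ge b/41$. Taking $b=KA$ proves the claim for $A\le1/K$.

On the compact range $[1/K,c_1^2]$, the claim follows from continuity and the injectivity of $a\mapsto q_a$. For regret, injectivity holds because $q_a^*(0)=1/S(a)$. For redundancy, a Poisson mixture determines its mixing distribution, so $\bar q_a$ determines $\bar C(a)$, which is strictly increasing. ∎

### A.4 Proof of Lemma 2

We first cover the class and then bound the sum inside each cell, a two-step scheme also used by Cesa-Bianchi and Lugosi (2001). Fix a bracketing box, and let $\delta_j=u_j-l_j$. Let $Z$ be the sum in the lemma, with the supremum restricted to non-increasing sequences in this box. We will show that
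$$\ln Z\lesssim\sum_j\delta_j^2+\Big(\ell\sum_j\delta_j\Big)^{1/2}.\tag{15}$$
This implies the lemma. Indeed, let $x=m\ell^2$. Summing over the boxes gives the bound $c\,(1/\varepsilon+x\varepsilon^2+\sqrt{x\varepsilon})$, and for $x\ge1$ we take $\varepsilon=x^{-1/3}$. For $x<1$, the single box $[0,\ell]^m$ gives $c\,(x+\sqrt x)\lesssim x^{1/3}$.

**Reference distributions.** Each function $t\mapsto\phi_t(k)=\sqrt{p_t(k)}$ is Lipschitz. By Fatou's lemma, $\sum_k\dot\phi_t(k)^2\le1$ for almost every $t$. By Fubini's theorem, $\sum_k\dot p_t(k)=0$ for almost every $t$. Define
$$\bar p_j(k)=\sup_{t\in[l_j,u_j]}p_t(k),\qquad z_j=\sum_k\bar p_j(k),\qquad o_j(k)=\int_{l_j}^{u_j}|\dot\phi_t(k)|\,\mathrm dt.$$
Minkowski's inequality gives $\|o_j\|_2\le\delta_j$, and hence $1\le z_j\le(1+\delta_j)^2$. Removing a coordinate with $\delta_j>1$ costs a factor of at most $z_j\le e^{2\delta_j^2}$. We may therefore assume that $\delta_j\le1$, and so $z_j\le4$, for all $j$.

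Let $N_j\sim\bar p_j/z_j$ be independent, and put $\xi_j(t)=z_j\,p_t(N_j)/\bar p_j(N_j)-1$ for $t\in[l_j,u_j]$. These variables are centred. Since $1+\xi\le e^\xi$,
$$Z=\mathbb E\sup_\theta\prod_j\big(1+\xi_j(\theta_j)\big)\le\mathbb E\,e^Y,\qquad\text{where }Y=\sup_\theta\sum_j\xi_j(\theta_j).$$

**Fluctuations of $Y$.** Let $E_j=\sup_t|\xi_j(t)|$. Then $E_j\le3$, and
$$E_j\le3\delta_j+2\,o_j(N_j)\big/\sqrt{\bar p_j(N_j)},$$
so $\mathbb E E_j^2\le25\delta_j^2$. The $j$-th increment of the Doob martingale of $Y$ is at most $E_j+\mathbb EE_j\le6$ in absolute value, and its conditional variance is $\lesssim\delta_j^2$. Using $e^y\le1+y+cy^2$ on $[-6,6]$, we obtain
$$\ln\mathbb E\,e^Y\le\mathbb EY+c\sum_j\delta_j^2.$$

**Mean of $Y$.** Write $\xi_j(\theta_j)=\xi_j(l_j)+\int_{l_j}^{\theta_j}\dot\xi_j(t)\,\mathrm dt$. Because $\theta$ is non-increasing, $\{j:l_j\le t<\theta_j\}$ is an initial segment of the deterministic set $\mathcal J_t=\{j:l_j\le t<u_j\}$. Therefore
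$$\mathbb EY\le\int_0^\ell\mathbb E\max_i\Big|\sum_{j\in\mathcal J_t,\ j\le i}\dot\xi_j(t)\Big|\,\mathrm dt.$$
For almost every $t$, the summands are independent and centred, with second moments
$$z_j\sum_k4\,p_t(k)\,\dot\phi_t(k)^2/\bar p_j(k)\le16.$$
Doob's $L^2$ inequality and Cauchy–Schwarz give
$$\mathbb EY\le8\int_0^\ell|\mathcal J_t|^{1/2}\,\mathrm dt\le8\Big(\ell\sum_j\delta_j\Big)^{1/2}.$$
This proves (15). ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 4

The formula for $R_n(f)$ follows from part 1 with $g_j=a_j$ and $\Delta=0$, and from part 2 with $\mathcal D$ the set of all tail histograms.

For every $\tau>0$, the $P^n$-probability of a histogram $N$ with total $n$ equals
$$\prod_j\mathrm{po}_{\tau P(j)}(N_j)\Big/\mathrm{po}_\tau(n).\tag{16}$$
We also need the classical bound
$$(1-p)\,\mathrm{Bin}_{n,p}\le\mathrm{po}_{np}.\tag{17}$$
To verify it, note that by (16) and (6) the ratio $\mathrm{Bin}_{n,p}(k)/\mathrm{po}_{np}(k)$ equals $\mathrm{po}_{n(1-p)}(n-k)/\mathrm{po}_n(n)\le S'(n(1-p))/S'(n)$. The function $aS'(a)=\mathbb E(N-a)_+$ is non-decreasing by Jensen's inequality, so this is at most $1/(1-p)$.

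**Part 1.** The probability $Q[G](x^n)$ is at least the probability of drawing the histogram of $x^n$, divided by the number of sequences with that histogram. We compare this with (16). The counts $j\le j_0$ contribute at most $j_0\ln(1/w(n))$ to the log ratio. The counts $j>j_1$ contribute at most $\sum_jC^*(\eta_j)\le\sum_j\eta_j$. Hence, for $P\le f$,
$$\ln\frac{P^n(x^n)}{Q[G](x^n)}\le\Delta+\sum_{j_0<j\le j_1}\ln\frac{\mathrm{po}_{\tau P(j)}(N_j)}{q_{g_j}(N_j)}-\ln\mathrm{po}_\tau(n)+O(\ln n).$$
For regret, the $j$-th summand is at most $C^*(g_j)$, as required.

For redundancy, let $p=P(j)\le Bj^{-s}\le1/32$. The expectation of the $j$-th summand is at most $\mathrm{KL}(\mathrm{Bin}_{n,p}\|\bar q_{g_j})$. By (17), $\mathrm{po}_{np}$ is a two-component mixture with weight $1-p$ on $\mathrm{Bin}_{n,p}$. Applying (3) to this mixture, and then (2), gives
$$(1-p)\,\mathrm{KL}(\mathrm{Bin}_{n,p}\|\bar q_{g_j})\le\bar C(g_j)+H_2(p),$$
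where $H_2$ is the binary entropy. The excess over $\bar C(g_j)$ is thus $\lesssim Bj^{-s}\ln n+H_2(Bj^{-s})$, which sums to $O(\ln n)$.

**Part 2.** Any values $P(j)\le f(j)$ for $j>j_0$ have total $p\le1/32$. They extend to a source $P\le f$, by distributing the mass $1-p$ over $j\le j_0$ in proportion to $f$. Write $\mathbf q=\bigotimes_{j>j_0}q_{a_j}$.

*Redundancy.* Draw $P(j)=f(j)U_j$ for $j>j_0$, with independent $U_j\sim\nu_{a_j}$, and let $\bar P$ be the marginal law of $X^n$. By (3),
$$\bar R_n(Q,f)\ge I(P;X^n)+\mathrm{KL}(\bar P\|Q).$$
The map $m\mapsto I(P;X^m)$ is concave, because its increments $H(X_{m+1}\mid X^m)-H(X_1\mid P)$ are finite and non-increasing. By Jensen's inequality, $I(P;X^n)$ is at least the information in a sample of $\mathrm{po}_n$-distributed size. The counts in such a sample are conditionally independent Poisson variables, so $I(P;X^n)\ge\sum_{j>j_0}\bar C(a_j)=V_n(f)-O(\ln n)$.

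Under Poisson sampling the tail histogram has law $\mathbf q$. Given $P$ and the total tail count, its law is the same under both sampling schemes. By (17), the two laws of this total are within total variation distance $p\le1/32$. Hence $\bar P(\mathcal D)\ge1/2$, and data processing gives $\mathrm{KL}(\bar P\|Q)\ge\frac12\ln(1/Q(\mathcal D))-\ln2$.

*Regret.* Under $\mathbf q$, the variable $T=\sum_{j>j_0}(N_j-a_j)_+$ has mean $n-\tau$ by (4). Its variance is at most $\sum_{j>j_0}a_j\le n/32$ by (7). By Chebyshev's inequality, the set $\mathcal D'=\mathcal D\cap\{|T-(n-\tau)|\le\sqrt n\}$ has $\mathbf q(\mathcal D')\ge1/2$.

For $N\in\mathcal D'$, choose $P(j)=\min\{N_j,a_j\}/\tau$ for $j>j_0$. The total tail count is then $\tau p+T$. Applying (16) with the symbols $j\le j_0$ merged, we find that the $P^n$-probability of this tail histogram is
$$e^{V_n(f)}\,\mathbf q(N)\,\mathrm{po}_\lambda(k),\qquad\text{where }\lambda=\tau(1-p),\quad k=n-\tau p-T.$$
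Here $\lambda\ge n/3$ and $|k-\lambda|\le\sqrt n$. Thus $0\le k\le n$ and $\mathrm{po}_\lambda(k)\ge e^{-3}\,\mathrm{po}_k(k)\gtrsim n^{-1/2}$. Every $P\le f$ satisfies $P^n(x^n)\le e^{R_n^*(Q,f)}Q(x^n)$, so summing over $N\in\mathcal D'$ gives
$$e^{R_n^*(Q,f)}\,Q(\mathcal D)\gtrsim n^{-1/2}e^{V_n(f)}.$$
This implies the claim. ∎

### B.2 Proof of Theorem 6

The argument is of Assouad type. We encode many bits in the envelope in such a way that they can be read off from a histogram drawn from its minimax code.

**Bits within one level.** Suppose $m$ symbols are available, with radii in $[A/K,A]$. Take $k$ intervals $[\alpha,\alpha']$ from part 3 of Lemma 1. To each we assign a group of $\lceil8/h^2(q_\alpha,q_{\alpha'})\rceil$ consecutive symbols. One bit decides whether the whole group receives radius $\alpha$ or radius $\alpha'$. This uses $\lesssim\max\{k^2,k^3/v(A)\}$ symbols, so there is room for
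$$\Big\lfloor c\,\min\big\{\sqrt m,\ (m\,v(A))^{1/3}\big\}\Big\rfloor\tag{18}$$
bits. When the counts in a group are independent with law $q_\alpha$ or $q_{\alpha'}$, the likelihood ratio test recovers the bit with error probability at most $(1-h^2/2)^{\lceil8/h^2\rceil}\le e^{-4}<1/16$.

**Allocation of levels.** For $b>b_0$, let $A_b$ be the largest integer power of $K$ not exceeding $nF(2^b)/2$. The symbols in $\mathcal I_{b-1}$ will have radii in $[A_{b+1},A_b]$. Let $\mathcal L_b$ be the set of powers of $K$ in $(A_{b+1},A_b]$, which we call levels, and let $t_b$ be the number of these that are at least $2^b$. There are three cases.

- If $t_b\ge1$, share $\mathcal I_{b-1}$ equally among those $t_b$ levels, and set $\sigma_b=\sqrt{2^bt_b}$.
- If $t_b=0$ and $\mathcal L_b\neq\emptyset$, give all of $\mathcal I_{b-1}$ to the level $A_b<2^b$, and set $\sigma_b=(2^bv(A_b))^{1/3}$.
- If $\mathcal L_b=\emptyset$, encode no bits, and set $\sigma_b=0$.

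By (18), the block carries at least $c\,\sigma_b-c'(1+t_b)$ bits. We only encode bits for $b\le b_1$, where $b_1=O(\ln n)$ is large enough that $\sum_{b>b_1}\sigma_b=O(1)$. The levels counted by the $t_b$ are distinct and lie in $[1,n]$, so $\sum_bt_b=O(\ln n)$. The total number of bits is therefore
$$k\ge c\sum_b\sigma_b-O(\ln n).$$

**Comparison with $\Psi_n$.** We claim that, for $b>b_0$,
$$\rho(2^b,A_b)\lesssim\sum_{b'\ge b}2^{(b-b')/3}\sqrt{1+b'-b}\ \sigma_{b'}.\tag{19}$$

Suppose first that $A_b<2^b$. Let $b'\ge b$ be the first index with $\mathcal L_{b'}\neq\emptyset$, which exists because $A_{b'}\to0$. Then $A_{b'}=A_b$ and $t_{b'}=0$, so $\rho(2^b,A_b)=2^{(b-b')/3}\sigma_{b'}$.

Now suppose that $A_b\ge2^b$. For $b'\ge b$, let $u_{b'}$ count the levels in $\mathcal L_{b'}$ that are at least $2^b$. Then $\sum_{b'\ge b}u_{b'}\gtrsim1+\ln(A_b/2^b)$, so $\rho(2^b,A_b)\lesssim\sum_{b'\ge b}\sqrt{2^bu_{b'}}$. Also, $u_{b'}\le t_{b'}+b'-b$. We bound the non-zero terms as follows.

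- If $t_{b'}\ge1$, then $\sqrt{2^bu_{b'}}\le2^{(b-b')/2}\sqrt{1+b'-b}\ \sigma_{b'}$.
- If $t_{b'}=0<u_{b'}$, then $A_{b'}\ge2^b$, so $\sigma_{b'}\ge2^{b'/3+b/6}$ and $\sqrt{2^bu_{b'}}\le2^{(b-b')/3}\sqrt{b'-b}\ \sigma_{b'}$.

This proves (19). We have $\rho(2^b,A_b)\asymp\rho(2^b,nF(2^b))$, and the blocks $b\le b_0$ contribute $O(\ln n)$ to $\Psi_n(F)$. Summing (19) over $b$ therefore gives
$$k\ge c\,\Psi_n(F)-O(\ln n).$$

**The envelopes.** Within $\mathcal I_{b-1}$, place the groups in decreasing order of their intervals. Put the unused symbols last and give them radius $A_{b+1}$. Each $\omega\in\{0,1\}^k$ then defines a positive non-increasing sequence $(a_j)_{j>j_0}$ with
$$nF(4j)/(2K)\le a_j\le nF(j)/2.$$
Set $\tau=n$ for redundancy, and $\tau=n-\sum_{j>j_0}\mu(a_j)\in[n/2,n]$ for regret. Define $f_\omega(j)=F(j)$ for $j\le j_0$ and $f_\omega(j)=a_j/\tau$ for $j>j_0$. Then $f_\omega\in\mathcal E(s,B)$ and $F(4j)/400\le f_\omega(j)\le F(j)$. In the case of regret, $\tau$ solves (4) for $f_\omega$.

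**Decoding.** Let $\mathcal D_\omega$ be the set of tail histograms on which the likelihood ratio tests return a string within Hamming distance $k/4$ of $\omega$. By Markov's inequality, $\mathcal D_\omega$ has probability at least $3/4$ under the product $\bigotimes_jq_{a_j}$ defined by $\omega$. By Hoeffding's inequality, each histogram lies in at most $2^ke^{-k/8}$ of these sets. Hence some $\omega$ has $Q(\mathcal D_\omega)\le e^{-k/8}$. For this $\omega$, Proposition 4 gives
$$R_n(Q,f_\omega)\ge R_n(f_\omega)+k/16-O(\ln n),$$
which proves (5).

**A fixed envelope for redundancy.** Here $\tau=n$, so the decoding step applies to every envelope in $\mathcal E(s,B)$ that agrees with $f_\omega$ on the symbols carrying bits. We now also omit the blocks with $2^b<\ln n$, which lowers $\sum_b\sigma_b$ by only $O(\ln n)$. The remaining blocks form a finite range of symbols whose left end tends to infinity with $n$.

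Choose $n_1<n_2<\cdots$ so that these ranges are disjoint. On the $i$-th range, let $f$ equal the envelope $f_\omega$ selected for $Q_{n_i}$. Elsewhere, put $f(1)=F(1)$ and $f(j)=\min\{f(j-1),F(j)\}$. If the $n_i$ grow fast enough, then $f$ returns to $F$ before each new range begins. Thus $f$ is non-increasing, lies in $\mathcal E(s,B)$ and satisfies the stated bounds, and (5) holds at every $n_i$. ∎
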